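# Sharp subset sizes for Markov neighborhood regression with concentrated mixed features: $n^{3/4}$ for Poisson and $n^{1/2}$ for logistic responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov neighborhood regression makes inference for one coefficient of a high-dimensional generalized linear model from a subset fit with $d$ parameters. Its theory assumes $d=o(n^{1/2})$, and it has been suggested that likelihood ratio tests allow a nearly linear $d$. This article determines how far the condition can be relaxed. We consider canonical models with bounded cumulant ratios and bounded signal strength, and nonrandom subsets with $d\le n^a$ for some $a<1$. The features are sub-Gaussian and satisfy a Poincaré-type inequality, as in nondegenerate Gaussian–binary graphical models at high temperature. Among non-normal responses, exactly two worst-case thresholds occur. The uncorrected Wald and likelihood ratio procedures are valid for $d=o(n^{3/4})$ in Poisson regression, and for $d=o(n^{1/2})$ in every other family. Both conditions are sharp, already for a null binary feature in a graph with one edge.

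**KEYWORDS:** confidence interval, leave-one-out analysis, likelihood ratio test, mixed graphical model, Poisson regression

## 1 | INTRODUCTION

Many methods for high-dimensional inference end with an ordinary regression on a subset of the features. Markov neighborhood regression (MNR)[1,2] forms this subset from the feature of interest, its Markov blanket, and the features that affect the response. Sun and Liang[1] justified MNR for generalized linear models (GLMs) with mixed features when the subset fit has $d=o(n^{1/2})$ parameters. Their Remark 2 proposes that the likelihood ratio test allows sizes up to $o(n/\log p)$, where $p$ is the total number of features.

The existing theory for such fits includes the square-root conditions of Portnoy[3] and He and Shao[4], the proportional limits for Gaussian features[5,6], and the $n^{2/3}$ boundary for testing all logistic coefficients at once[7]. The closest result is due to Lin et al.[8] They expand a general Z-estimator into a normal term and a first-order bias when $d^{3/2}/n\to0$ up to logarithms, and show that this bias produces a barrier at $n^{1/2}$ in a broad class of problems. Poisson regression is known to be unusually well behaved: its first-order bias vanishes in panel models with fixed effects[9], and its maximum likelihood estimator (MLE) was nearly unbiased in the simulations of Reference 10. To our knowledge, the dimension at which it fails for a single coefficient has not been determined. As we show, this dimension lies beyond the range of the expansion in Reference 8.

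This article proves an expansion of the subset Wald statistic for $d\le n^a$, with any fixed $a<1$. For Poisson regression with concentrated features, the bias of order $d/n$ falls entirely on the intercept. We identify the next term, which has order $(d/n)^2$ and gives the threshold $n^{3/4}$. We also show that no other non-normal family in our class passes $n^{1/2}$ for all designs. In particular, the proposed relaxation fails for logistic regression with mixed features.

The first-order bias formula is classical[11], and our leave-one-out step follows the method of El Karoui[12], also used in References 5 and 6. The additional ingredient is Lemma 3. It shows that the low-order moments of the centered prediction error at a new observation hardly depend on that observation. This allows the expansion to continue past $n^{2/3}$ for dependent, non-Gaussian features.

Section 2 reviews the subset GLM. Section 3 states the results, Section 4 constructs the examples, and Section 5 discusses their scope. The proofs are in Appendix A.

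## 2 | A BRIEF REVIEW OF THE SUBSET GLM

We observe $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^p$ and $Y$ has conditional density

$$
\exp\{y\eta-\varphi(\eta)\},\qquad \eta=\beta_0+X_1\beta_1+\cdots+X_p\beta_p,
$$

with respect to a fixed measure. The dispersion is known and absorbed into $\varphi$. The dimension, coefficients and feature distribution may depend on $n$. Put $\varepsilon=Y-\varphi'(\eta)$.

Let $S_*$ be the set of features with nonzero coefficients, and let $\xi_j$ be the Markov blanket of $X_j$. The selection steps of MNR aim to produce a set

$$
D\supseteq\{j\}\cup\xi_j\cup S_*. \tag{1}
$$

The last step fits the GLM on $x=(1,X_D)\in\mathbb R^d$, where $d=|D|+1$. Let $W_j=(\hat\beta_j-\beta_j)/\widehat{\rm se}$ be the Wald statistic based on the observed information. Let $\Lambda_j$ be twice the log likelihood ratio for the true value of $\beta_j$. We call the inference *valid* if $W_j\xrightarrow{d}N(0,1)$ and $\Lambda_j\xrightarrow{d}\chi^2_1$.

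Define

$$
\mathcal I=E\{\varphi''(\eta)xx^T\},\quad \sigma_j^2=(\mathcal I^{-1})_{jj},\quad r=\frac{(\mathcal I^{-1}x)_j}{\sigma_j},\quad q=\frac{x^T\mathcal I^{-1}x}{n},\quad \tau=Eq.
$$

The variable $r$ is the standardized residual of $X_j$ on the other entries of $x$, in least squares with weight $\varphi''(\eta)$. Under the assumptions below, $\tau\asymp d/n$.

## 3 | CRITICAL SUBSET SIZES

The constants $K<\infty$ and $a<1$ do not depend on $n$.

**Assumption 1.** The function $\varphi$ is finite on $\mathbb R$, with $\varphi''>0$ and $|\varphi'''|+|\varphi''''|\le K\varphi''$.

This covers the normal and Poisson families and every nondegenerate family with bounded support.

**Assumption 2.** The vector $X$ is an affine function of a centered vector $Z$ such that $\operatorname{Cov}(Z)\succeq K^{-1}I$ and $Ee^{v^TZ}\le e^{K\|v\|^2}$ for all $v$. Also, $E\eta^2\le K$.

**Assumption 3.** The set $D$ is nonrandom and satisfies (1), $\operatorname{Cov}(X_D)$ is nonsingular, and $d\le n^a$.

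The results therefore also apply to a selected set that equals such a $D$ with probability tending to one.

**Assumption 4** (Poincaré-type inequality). Every polynomial $F$ of degree at most four satisfies

$$
\operatorname{Var}F(Z)\le K\sum_l\sum_{m=1}^4E\{\partial_l^mF(Z)\}^2 .
$$

In the pairwise Gaussian–binary model[13], the continuous features given the binary ones are normal with affine mean and constant covariance. The binary features, coded as $\pm1$, have marginal probabilities proportional to $\exp(s^TJs/2+h^Ts)$. The diagonal of $J$ can be chosen freely.

**Proposition 1.** *Suppose that $0\preceq J\preceq(1-\gamma)I$ and that each binary feature has variance at least $\gamma>0$. Then this model meets the conditions on $X$ and $Z$ in Assumptions 2 and 4, with $K$ depending only on $\gamma$.*

No bound on the degrees of the graph is required.

**Theorem 1** (Expansion of the subset statistics). *Under Assumptions 1 to 3, the subset MLE exists with probability tending to one. There are nonrandom numbers $\Delta_n$ such that*

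$$
W_j=\{1+o_P(1)\}(N_n+\Delta_n)+o_P(1),\qquad \Lambda_j=\{1+o_P(1)\}W_j^2, \tag{2}
$$

*where $N_n=n^{-1/2}\sum_ir_i\varepsilon_i\xrightarrow{d}N(0,1)$. Moreover:*

*(a) We have*

$$
\Delta_n=-\tfrac12\sqrt n\,E\{r\varphi'''(\eta)q\}+o(1+d/\sqrt n).
$$

*Under Assumption 4, $q$ can be replaced by $\tau$.*

*(b) If $\varphi(t)=e^t$ and Assumption 4 holds, then*

$$
\Delta_n=\tfrac12\sqrt n\,\tau^2E(re^{2\eta})+o(1+d^2/n^{3/2}).
$$

*(c) If $\beta_j=0$ and $E(X_j\mid X_{D\setminus\{j\}})$ is affine, then $W_j=N_n+o_P(1)$.*

**Theorem 2** (Critical sizes). *Suppose that Assumptions 1 to 4 hold.*

*(i) For a normal response, the inference is always valid.*

*(ii) For a Poisson response, or an affine transform of one, it is valid if $d=o(n^{3/4})$.*

*(iii) For every other response family, it is valid if $d=o(n^{1/2})$.*

*The conditions in (ii) and (iii) are sharp. Put $m_n=d^2/n^{3/2}$ in (ii) and $m_n=d/n^{1/2}$ in (iii). For each such family, there is a Gaussian–binary model with one edge that satisfies the assumptions and has a binary feature $X_1$ with $\beta_1=0$, together with a constant $B\ne0$, such that the following holds. For $4\le d\le n^a$, both nominal level-$\alpha$ tests reject $\beta_1=0$ with probability*

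$$
P\{|N(Bm_n,1)|>z_{\alpha/2}\}+o(1),
$$

*where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. In particular, their type I errors tend to one if $m_n\to\infty$.*

*Remark 1* (The role of mixed features). A Gaussian node has an affine conditional mean given its blanket. By Theorem 1(c), its null test is valid throughout $d\le n^a$, for every family in Assumption 1. The relaxation in Remark 2 of Reference 1 is thus correct in this range for null Gaussian nodes. For a null binary node in logistic regression, $\Lambda_j$ can diverge at $d\asymp n^{0.6}$, so no fixed rescaling of the chi-square distribution repairs the test.

*Remark 2* (Sub-Gaussianity alone does not give $n^{3/4}$). Let $X_1$ be a uniform sign and $X_l=(1+X_1/2)G_l$ for $2\le l\le d-1$, with independent standard normal $G_l$. In Poisson regression with $\eta=0$ and $j=1$, we have $r=X_1$ and $E(rq)=4(d-2)/(5n)$. Theorem 1(a) gives failure at $d\asymp n^{1/2}$. Hence Assumption 4 cannot simply be omitted from Theorem 2(ii).

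## 4 | EXAMPLES WITH ONE EDGE

Let $X_1\in\{-1,1\}$ have $P(X_1=1)=\pi\in(0,1)$, and let $G_2,G_3,\ldots$ be independent standard normal variables, independent of $X_1$. Set

$$
X_2=\rho X_1+G_2,\qquad X_l=G_l\quad(l\ge3).
$$

The only edge joins $X_1$ and $X_2$, and Proposition 1 applies with $J=0$. Take $j=1$, $D=\{1,\ldots,d-1\}$, and

$$
\eta=\beta_0+s(X_2+\nu\bar G),\qquad \bar G=(d-3)^{-1/2}\sum_{l=3}^{d-1}X_l,
$$

where $s>0$ and $\nu\in\{0,1\}$. Thus $\beta_1=0$. Both values of $\nu$ will work. If $\nu=0$, there is one signal of constant size and $D$ contains superfluous features. If $\nu=1$, equality holds in (1).

The entries of $x$ span the same space as $1,X_1,\eta$ and $d-3$ independent standard normal variables that are independent of $(X_1,\eta)$. Since $q$ does not depend on the basis,

$$
n\tau=d/E\varphi''(\eta)+O(1). \tag{3}
$$

For the same reason, the projection of a function $f(\eta)$ on $x$, with weight $\varphi''(\eta)$, has the form $A_0+A_1X_1+A_2\eta$. As $\beta_1=0$, its coefficient on $X_1$ in the original coordinates is also $A_1$. Therefore

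$$
E\{r\varphi''(\eta)f(\eta)\}=A_1/\sigma_1. \tag{4}
$$

Both $A_1$ and $\sigma_1$ are determined by the law of $(X_1,X_2,\bar G,\eta)$, so they do not depend on $n$.

### 4.1 | Poisson regression

Choose $\pi=1/2$, $\beta_0=0$, $s=\rho=1$ and $f(\eta)=e^\eta$. Then $\eta=X_1+V$, where $V$ is normal and independent of $X_1$. Under the probability measure tilted by $e^\eta$, the two variables remain independent and $V$ remains normal.

Let $M$ be the tilted mean of $e^\eta$. In the projection on $(1,X_1,V)$, Gaussian integration by parts gives the slope $M$ for $V$. The tilted mean of $e^{X_1}$ is $\cosh2/\cosh1$, so the slope for $X_1$ is $M\sinh1\cosh1/\cosh2$. Substituting $V=\eta-X_1$ yields

$$
A_1=M\left(\tfrac12\tanh2-1\right)<0.
$$

By (3), (4) and Theorem 1(b),

$$
\Delta_n=B\frac{d^2}{n^{3/2}}+o\Big(1+\frac{d^2}{n^{3/2}}\Big),\qquad B=\frac{A_1}{2\sigma_1(Ee^\eta)^2}\ne0. \tag{5}
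$$

### 4.2 | Logistic regression and the remaining families

Suppose that $\psi=\varphi'''/\varphi''$ is not constant, and take $f=\psi$. Since $\psi$ is bounded on $\mathbb R$, it is not affine. Choose $t_-<t_+$ with $\psi'(t_-)\ne\psi'(t_+)$, and define $\beta_0$ and $\rho$ by $\beta_0\pm s\rho=t_\pm$.

Work under the probability measure tilted by $\varphi''(\eta)$. Let $w_\pm$ be the probabilities of $X_1=\pm1$, and use the same subscripts for conditional moments. The normal equations give

$$
A_2=\frac{\sum_\pm w_\pm\operatorname{Cov}_\pm\{\psi(\eta),\eta\}}{\sum_\pm w_\pm\operatorname{Var}_\pm(\eta)},\qquad
2A_1=E_+\psi-E_-\psi-A_2(E_+\eta-E_-\eta).
$$

Let $s\to0$ with $t_\pm$ fixed. Assumption 1 makes $\psi'$ bounded and gives $\varphi''(t)\le\varphi''(0)e^{K|t|}$. Dominated convergence then shows that

$$
2A_1\to\psi(t_+)-\psi(t_-)-(t_+-t_-)\{w\psi'(t_+)+(1-w)\psi'(t_-)\},
$$

where $w=\pi\varphi''(t_+)/\{\pi\varphi''(t_+)+(1-\pi)\varphi''(t_-)\}$. The limit is a nonconstant function of $\pi$. Choose $\pi$ to make it nonzero, and then fix $s$ small enough that $A_1\ne0$. Theorem 1(a) gives

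$$
\Delta_n=B\frac d{\sqrt n}+o\Big(1+\frac d{\sqrt n}\Big),\qquad B=-\frac{A_1}{2\sigma_1E\varphi''(\eta)}\ne0. \tag{6}
$$

Logistic regression is the case $\psi(t)=-\tanh(t/2)$.

## 5 | DISCUSSION

Under Assumptions 1 to 4, the size of subset that MNR tolerates depends on the response family and on the type of node being tested. The square-root condition of Reference 1 cannot be improved for logistic regression with mixed features, even when the true model and the graph are known. For Poisson regression it improves to $o(n^{3/4})$ without any change to the procedure, and no further.

These thresholds concern the uncorrected subset fit and are worst-case statements. A particular design can do better when the leading constant in Theorem 1 vanishes. We have not treated Cox regression, or sets $D$ that retain a random collection of false selections made on the same sample.

## APPENDIX A

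### A.1 Proof of Proposition 1

We use the decomposition of Reference 14. Let $S$ be the vector of binary features. Then $X$ is affine in $Z=(S-ES,G)$, where $G$ is standard normal and independent of $S$. Introduce $V$ through the joint density proportional to

$$
\exp\{-\|v\|^2/2+s^T(J^{1/2}v+h)\}.
$$

The marginal law of $S$ is the required one. Given $V$, its entries are independent with means $\tanh f_l$, where $f=J^{1/2}V+h$.

The negative log density of $V$ has Hessian at least $I-J\succeq\gamma I$. By the Bakry–Émery criterion[15], $\operatorname{Var}F(V)\le\gamma^{-1}E\|\nabla F(V)\|^2$, and centered 1-Lipschitz functions of $V$ are sub-Gaussian with variance proxy $1/\gamma$. Together with Hoeffding's lemma given $V$, this shows that $Z$ is sub-Gaussian.

Each $f_l$ has variance at most $1/\gamma$, and $|E\tanh f_l|\le\sqrt{1-\gamma}$. Chebyshev's inequality therefore bounds $|Ef_l|$ in terms of $\gamma$. Hence

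$$
\operatorname{Cov}(S)\succeq\operatorname{diag}(E\operatorname{sech}^2f_l)\succeq c_\gamma I
$$

for some $c_\gamma>0$.

For a function $F$ of $S$, we have $\nabla_vE(F\mid v)=J^{1/2}\operatorname{Cov}(S,F\mid v)$. Its squared norm is at most $\operatorname{Var}(F\mid v)$, because $\operatorname{Cov}(S\mid v)\preceq I$. Thus

$$
\operatorname{Var}F\le(1+\gamma^{-1})E\operatorname{Var}(F\mid V)\le(1+\gamma^{-1})\sum_lE\{F(S)-F(S^l)\}^2,
$$

where $S^l$ has its $l$th sign reversed and the last step is the Efron–Stein inequality. For a polynomial of degree at most four, $F(S^l)-F(S)=\sum_{m=1}^4(-2S_l)^m\partial_l^mF(S)/m!$. Tensorizing with the Gaussian Poincaré inequality proves Assumption 4. ∎

### A.2 Proofs of the main results

#### A.2.1 Conventions

The statistics and the variables $r,q$ are unchanged when the features are whitened and $\beta_j$ is expressed in the new coordinates. We may therefore take

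$$
x=\iota+\sum_lU_lZ_l,\qquad Exx^T=I,\qquad\eta=x^T\theta,\qquad\|\theta\|^2\le K,
$$

where $\iota$ is the intercept unit vector and $U_l\perp\iota$. Assumption 2 gives

$$
\sum_lU_lU_l^T\preceq KI,\qquad\sum_l\|U_l\|^4\le K^2d. \tag{A1}
$$

In particular, $x$ and $\eta$ are sub-Gaussian.

Assumption 1 gives $e^{-K|t|}\le\varphi''(t)/\varphi''(0)\le e^{K|t|}$. Hölder's inequality then bounds $\mathcal I$ above. It is bounded below because $E\{(v^Tx)^21(|\eta|\le M)\}\ge1/2$ for every unit $v$ and a large constant $M$. All moments of $\varepsilon$ are bounded, since $E(e^{t\varepsilon}\mid X)\le\exp\{Ct^2\varphi''(\eta)\}$ for $|t|\le1$.

The target is a positive multiple of $c^T\theta$, where

$$
c^T\iota=0,\qquad c^T\mathcal I^{-1}c=1,\qquad r=c^T\mathcal I^{-1}x.
$$

Put $\kappa=d/n$ and $\omega=\sqrt d/n$. Then $1/n\le\omega\le\kappa$ and $\sqrt n\,\omega=\sqrt\kappa$.

We write $V=\tilde O(a_n)$ if $\|V\|_{L^k}\le C_{k,\gamma}n^\gamma a_n$ for all $k\ge1$ and $\gamma>0$. Vectors and matrices carry the Euclidean and operator norms. Constants are uniform over observation indices and nonrandom unit vectors. We use four elementary facts.

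- These bounds are preserved under sums, products, conditional expectations and maxima over polynomially many indices.
- If a vector $v=\tilde O(a_n)$ is independent of $x_i$, then $v^Tx_i=\tilde O(a_n)$.
- Call an event *negligible* if its probability is $O(n^{-M})$ for every $M$. Such events can be ignored for variables that are $\tilde O(n^C)$.
- Since $\kappa\le n^{a-1}$, a variable that is $\tilde O(\sqrt\kappa)$ exceeds a fixed positive number in norm only on a negligible event.

We next modify the mean function far from the origin. Let $R=(\log n)^{2/3}$, so that $\{|\eta|>R\}$ is negligible. Choose a smooth $\chi$ with bounded derivatives, $|\chi|\le3$, and $\chi(t)=t$ on $[-2,2]$. Define

$$
\mu(0)=\varphi'(0),\qquad\mu'(t)=\varphi''\{R\chi(t/R)\}.
$$

Then $\mu=\varphi'$ on $[-2R,2R]$. The functions $\mu',1/\mu',|\mu''|,|\mu'''|$ are at most $n^{o(1)}$ on $\mathbb R$.

Two standard inequalities are needed. Burkholder's inequality gives $\|\sum_iM_i\|_{L^k}^2\le C_k\sum_i\|M_i\|_{L^k}^2$ for martingale differences and $k\ge2$. For i.i.d. vectors $a_i\in\mathbb R^d$ with sub-Gaussian norm at most $L$, with probability at least $1-2e^{-t^2}$,

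$$
\Big\|n^{-1}\sum_ia_ia_i^T-Ea_1a_1^T\Big\|\le CL^2\max(z,z^2),\qquad z=(\sqrt d+t)/\sqrt n;
$$

see Remark 5.40 of Reference 16. Consequently, $nI/2\preceq\sum_ix_ix_i^T\preceq2nI$ outside a negligible event, and

$$
n^{-1}\sum_i\mu'(\eta_i)x_ix_i^T=\mathcal I+\tilde O(\sqrt\kappa). \tag{A2}
$$

Both statements remain true when one observation is omitted.

#### A.2.2 Leave-one-out expansion

Define

$$
\Psi(z)=\sum_ix_i\{y_i-\mu(\eta_i+x_i^Tz)\}-z.
$$

This is the gradient of a strongly concave function, so it has a unique zero $\delta$. The term $-z$ ensures that moments exist, and is removed in Section A.2.4. Let $\Psi_{(i)}$ and $\delta_{(i)}$ be the corresponding objects without observation $i$. Put

$$
H_i=-\nabla\Psi_{(i)}(\delta_{(i)}),\qquad u_i=x_i^T\delta_{(i)},\qquad e_i=y_i-\mu(\eta_i+x_i^T\delta).
$$

**Lemma 1.** *Under Assumptions 1 to 3:*

*(i) The quantities $\delta$, $\delta_{(i)}$, $\max_l|x_l^T\delta|$, $\max_l|x_l^T\delta_{(i)}|$ and $e_i-\varepsilon_i$ are $\tilde O(\sqrt\kappa)$.*

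*(ii) $nH_i^{-1}=\mathcal I^{-1}+\tilde O(\sqrt\kappa)$.*

*(iii) $\delta-\delta_{(i)}=e_iH_i^{-1}x_i+\tilde O(\kappa/n)$.*

*Proof.* The matrices $-\nabla\Psi$ and $-\nabla\Psi_{(i)}$ are always at least $I$. Outside a negligible event they are at least $n^{1-o(1)}I$ everywhere. Thus their inverses, and the inverses of their averages along segments, are uniformly $\tilde O(1/n)$.

Burkholder's inequality in each coordinate shows that $\Psi(0)$ and $\Psi_{(i)}(0)$ are $\tilde O(\sqrt{nd})$. Hence $\delta$ and $\delta_{(i)}$ are $\tilde O(\sqrt\kappa)$. By independence, so is $u_i$.

Since $\Psi_{(i)}(\delta)=-e_ix_i$, we have $\delta-\delta_{(i)}=e_i\bar H^{-1}x_i$, where $\bar H$ is an average of $-\nabla\Psi_{(i)}$. Thus $x_i^T\delta-u_i$ has the sign of $e_i$. As $\mu$ is increasing,

$$
|e_i|\le|y_i-\mu(\eta_i+u_i)|=\tilde O(1).
$$

It follows that $\delta-\delta_{(i)}=\tilde O(\omega)$, and that $x_l^T(\delta-\delta_{(i)})=\tilde O(\kappa)$ for every $l$. Taking $l=i$ gives $x_i^T\delta=\tilde O(\sqrt\kappa)$, and the rest of (i) follows. Part (ii) follows from (i) and (A2).

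For (iii), let $z=e_iH_i^{-1}x_i$. If $l\ne i$, the vector $H_i^{-1}x_l$ is independent of $x_i$, so $x_l^Tz=\tilde O(\omega)$. Taylor's formula gives

$$
\Psi_{(i)}(\delta_{(i)}+z)=-e_ix_i+\sum_{l\ne i}x_l\rho_l,\qquad\rho_l=\tilde O(\omega^2).
$$

The design matrix has norm $\tilde O(\sqrt n)$, so the last sum is $\tilde O(n\omega^2)=\tilde O(\kappa)$. Comparing with $\Psi_{(i)}(\delta)=-e_ix_i$ proves (iii). ∎

Put $b=E\delta_{(1)}$, $g=\delta_{(1)}-b$ and $\Gamma=Egg^T$.

**Lemma 2.** *Under Assumptions 1 to 3, for every nonrandom unit vector $v$, both $v^T(\delta-b)$ and $v^Tg$ equal*

$$
n^{-1}\sum_i\varepsilon_iv^T\mathcal I^{-1}x_i+\tilde O(\omega).
$$

*In particular, $v^Tg=\tilde O(n^{-1/2})$ and $n\Gamma=\mathcal I^{-1}+\tilde O(\sqrt\kappa)$.*

*Proof.* Lemma 1 and the independence of $H_i$ and $x_i$ give

$$
v^T(\delta-\delta_{(i)})=n^{-1}\varepsilon_iv^T\mathcal I^{-1}x_i+\tilde O(\sqrt\kappa/n). \tag{A3}
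$$

Let $Q=v^T\delta-n^{-1}\sum_i\varepsilon_iv^T\mathcal I^{-1}x_i$. By (A3), $Q$ differs by $\tilde O(\sqrt\kappa/n)$ from a variable that does not involve observation $i$. Its $i$th Doob martingale difference is therefore $\tilde O(\sqrt\kappa/n)$. Burkholder's inequality gives $Q-EQ=\tilde O(\omega)$.

Now $EQ=v^TE\delta$, and (A3) gives $v^T(\delta-\delta_{(1)})=\tilde O(1/n)$. This proves both expansions. The last assertions follow because the linear term is $\tilde O(n^{-1/2})$ and has variance $v^T\mathcal I^{-1}v/n$. ∎

#### A.2.3 The mean of the estimator

In this subsection we omit the index of the first observation. The pair $(x,y)$ is independent of $(g,H_1)$. Write

$$
\zeta=x^Tg,\qquad u=x^Tb+\zeta,\qquad t=x^TH_1^{-1}x,\qquad T=\operatorname{tr}H_1^{-1}.
$$

By Lemma 1, $u$ and $\zeta$ are $\tilde O(\sqrt\kappa)$, while $t$ and $T$ are $\tilde O(\kappa)$. Also,

$$
t=q+\tilde O(\kappa^{3/2}). \tag{A4}
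$$

**Lemma 3.** *Under Assumptions 1 to 4, the variables $q-\tau$, $t-T$ and $E(\zeta^k\mid x)-E\zeta^k$, for $k=2,3,4$, have $L^2$ norm $\tilde O(\omega)$.*

*Proof.* For a nonrandom symmetric matrix $M$, the derivatives of $x^TMx$ in $Z_l$ are $2U_l^TMx$ and $2U_l^TMU_l$. Assumption 4 and (A1) give $\operatorname{Var}(x^TMx)\le Cd\|M\|^2$. Apply this to $M=\mathcal I^{-1}/n$, and conditionally to $M=H_1^{-1}$.

Next, $F=E(\zeta^k\mid x)$ is a polynomial in $Z$ of degree at most $k$, with

$$
\partial_l^mF=\frac{k!}{(k-m)!}E\{\zeta^{k-m}(U_l^Tg)^m\mid x\},\qquad 1\le m\le k.
$$

For $m=1$, (A1) and the Cauchy–Schwarz inequality yield

$$
\sum_l(\partial_lF)^2\le C\|E(\zeta^{k-1}g\mid x)\|^2\le C\|\Gamma\|E(\zeta^{2k-2}\mid x)=\tilde O(\kappa/n).
$$

For $m\ge2$, Lemma 2 gives $\partial_l^mF=\tilde O(\|U_l\|^2/n)$. By (A1), the expected squares sum to $\tilde O(d/n^2)$. Since $\kappa/n=d/n^2=\omega^2$, Assumption 4 completes the proof. ∎

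**Lemma 4.** *Under Assumptions 1 to 3,*

$$
b=-\tfrac12\mathcal I^{-1}E\{x\varphi'''(\eta)q\}+\tilde O(\kappa^{3/2}+\omega). \tag{A5}
$$

*Under Assumption 4, $q$ can be replaced by $\tau$. If also $\varphi(t)=e^t$, then*

$$
c^Tb=\tfrac12\tau^2E(re^{2\eta})+\tilde O(\kappa^{5/2}+\omega). \tag{A6}
$$

*Proof.* **Step 1: an equation for the mean.** Taking expectations in $\Psi(\delta)=0$ gives

$$
E(xe)=E\delta/n=\tilde O(\omega). \tag{A7}
$$

Lemma 1(iii) implies $x^T\delta=u+te+\tilde O(\omega)$. Hence $e=y-\mu(\eta+u+te)+\tilde O(\omega)$. Put $f=y-\mu(\eta+u)$. Expanding in $te$ and substituting the resulting equation into itself gives

$$
e=f-t\mu'f+t^2\{(\mu')^2f-\tfrac12\mu''f^2\}+\tilde O(\kappa^3+\omega),
$$

with derivatives evaluated at $\eta+u$.

Let $\bar e$ be the expectation of $e$ given $x$ and all the other observations. Under this conditioning, $t$ and $u$ are fixed. The mean of $f$ is $\varphi'(\eta)-\mu(\eta+u)=\tilde O(\sqrt\kappa)$, and its variance is $\varphi''(\eta)$. Therefore

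$$
\bar e=\{\varphi'(\eta)-\mu(\eta+u)\}\{1-t\mu'(\eta+u)\}-\tfrac12t^2\varphi''(\eta)\varphi'''(\eta)+\tilde O(\kappa^{5/2}+\omega). \tag{A8}
$$

**Step 2: the first order.** By (A8),

$$
\bar e=-\varphi''(\eta)u-\tfrac12\varphi'''(\eta)u^2+\tilde O(\kappa^{3/2}+\omega).
$$

Isotropy gives $\|E(xV)\|\le\|V\|_{L^2}$ for any scalar $V$. Since $E(u\mid x)=x^Tb$, equation (A7) becomes

$$
\mathcal Ib=-\tfrac12E\{x\varphi'''(\eta)u^2\}+\tilde O(\kappa^{3/2}+\omega).
$$

In particular, $b=\tilde O(\kappa)$. Lemma 2 now gives

$$
E(u^2\mid x)=(x^Tb)^2+x^T\Gamma x=q+\tilde O(\kappa^{3/2}). \tag{A9}
$$

This proves (A5). Lemma 3 and the Cauchy–Schwarz inequality allow $q$ to be replaced by $\tau$.

**Step 3: the second order for Poisson regression.** Put $\lambda=e^\eta$. Since $E(x\lambda)=\mathcal I\iota$, Step 2 gives

$$
b=-\tfrac12\tau\iota+b',\qquad b'=\tilde O(\kappa^{3/2}+\omega).
$$

Set $w=x^Tb'$, so that $u=w+\zeta-\tau/2$. With $P(z)=\sum_{k=1}^4z^k/k!$, equation (A8) reads

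$$
\bar e=-\lambda P(u)+\lambda^2\left(tu+\tfrac32tu^2-\tfrac12t^2\right)+\tilde O(\kappa^{5/2}+\omega). \tag{A10}
$$

Write $V\doteq V'$ when $E\{x(V-V')\}=\tilde O(\kappa^{5/2}+\omega)$. In this relation we may replace a term by its conditional mean given $x$. We may also discard the product of a $\tilde O(1)$ variable and a variable of $L^2$ norm $\tilde O(\kappa^{5/2}+\omega)$.

Taylor's formula in $w$ gives

$$
P(u)=P(\zeta-\tau/2)+w+w\zeta+\tilde O(\kappa^{5/2}+\omega).
$$

We have $E(\zeta\mid x)=0$, so $E(w\zeta\mid x)=0$. By Lemma 3, $E\{P(\zeta-\tau/2)\mid x\}$ is within $\tilde O(\omega)$ in $L^2$ of a nonrandom number $m$. Hence

$$
\lambda P(u)\doteq\lambda(w+m),\qquad E\{x\lambda(w+m)\}=\mathcal I(b'+m\iota). \tag{A11}
$$

For the other terms, (A4) and Lemma 3 give $\|t-\tau\|_{L^2}=\tilde O(\kappa^{3/2}+\omega)$. Lemma 2, applied in each unit direction, gives $E(Tg)=\tilde O(\kappa/\sqrt n)=\tilde O(\omega)$. Thus

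$$
\lambda^2t\zeta\doteq\lambda^2T\zeta\doteq\lambda^2x^TE(Tg)\doteq0.
$$

Using also (A9) and Lemma 3, we obtain

$$
\lambda^2tu\doteq-\tfrac12\tau^2\lambda^2,\qquad\lambda^2tu^2\doteq\tau^2\lambda^2,\qquad\lambda^2t^2\doteq\tau^2\lambda^2.
$$

Their total coefficient in (A10) is $-\frac12+\frac32-\frac12=\frac12$. Equations (A7), (A10) and (A11) now yield

$$
b'+m\iota=\tfrac12\tau^2\mathcal I^{-1}E(x\lambda^2)+\tilde O(\kappa^{5/2}+\omega).
$$

Multiplying by $c^T$ removes all multiples of $\iota$ and proves (A6). ∎

#### A.2.4 Proof of Theorem 1

Outside a negligible event, $\Psi(z)+z$ has a unique zero $\hat\delta$, and $\|\hat\delta-\delta\|\le n^{-1+o(1)}\|\delta\|$. Set $\hat\delta=\delta$ on the exceptional event. Lemma 1 gives $\max_i|x_i^T\hat\delta|=\tilde O(\sqrt\kappa)$. With probability tending to one, all fitted predictors therefore lie in $[-2R,2R]$, where $\mu=\varphi'$. By strict concavity, $\theta+\hat\delta$ is then the MLE.

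The proof of Lemma 1(i) did not use that $\eta$ is linear in $x$. It thus applies with $x$ replaced by its projection on $c^\perp$. The MLE $\theta+\tilde\delta$ under the constraint $c^T\tilde\delta=0$ consequently satisfies the same bound. By (A2), the observed information is $n\{\mathcal I+o_P(1)\}$ in operator norm, uniformly on the segment between the two estimators. Hence

$$
W_j=\{1+o_P(1)\}\sqrt n\,c^T\hat\delta.
$$

Lemma 2 gives the first part of (2) with $\Delta_n=\sqrt n\,c^Tb$. The variables $r_i\varepsilon_i$ have mean zero, variance one and bounded third absolute moments, so $N_n\xrightarrow{d}N(0,1)$.

The score at the constrained MLE equals $Lc$ for a scalar $L$. Thus $\hat\delta-\tilde\delta=L\bar H^{-1}c$, where $\bar H$ is the average information on the segment. Taylor's formula at the MLE then gives

$$
W_j=\{1+o_P(1)\}L/\sqrt n,\qquad\Lambda_j=\{1+o_P(1)\}L^2/n. \tag{A12}
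$$

This proves the second part of (2). Parts (a) and (b) follow from Lemma 4, since a nonrandom $\tilde O(\sqrt\kappa)$ quantity tends to zero.

For (c), $\eta$ is a function of $X_{D\setminus\{j\}}$. The variable $X_j-E(X_j\mid X_{D\setminus\{j\}})$ is linear in $x$, and is orthogonal to the intercept and the other features under the weight $\varphi''(\eta)$. It is therefore a multiple of $r$.

Let $\tilde e_i$ be the residuals of the constrained fit. Multiplying its score by $c^T\mathcal I^{-1}$ gives $L=\sum_ir_i\tilde e_i$. Condition on all responses and all features in $D\setminus\{j\}$. Then $\tilde e_i-\varepsilon_i$ is fixed. The $r_i$ are independent and centered, because $Y$ and $X_j$ are independent given $X_{D\setminus\{j\}}$. Since $\max_i|\tilde e_i-\varepsilon_i|=o_P(1)$, the conditional Chebyshev inequality gives $L/\sqrt n=N_n+o_P(1)$. Now apply (A12). ∎

#### A.2.5 Proof of Theorem 2

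If $\psi=\varphi'''/\varphi''$ vanishes identically, the response is normal. Given any design of full rank, $W_j$ is exactly standard normal and $\Lambda_j=W_j^2$. This proves (i).

If $\psi$ is a nonzero constant $k$, then $\varphi(t)=C_1e^{kt}+C_2t+C_3$ with $C_1>0$. Equivalently, $(Y-C_2)/k$ is Poisson with log mean $k\eta+\log C_1$. This transformation preserves $|W_j|$ and $\Lambda_j$, so we may take $\varphi(t)=e^t$. Since $E(re^{2\eta})$ is bounded, Theorem 1(b) gives $\Delta_n\to0$ when $d=o(n^{3/4})$.

In all other cases $\psi$ is nonconstant. Hölder's inequality gives $E\{r\varphi'''(\eta)q\}=O(d/n)$, so Theorem 1(a) gives $\Delta_n\to0$ when $d=o(n^{1/2})$.

Finally, (5) and (6) provide models with $\Delta_n=Bm_n+o(1+m_n)$ and $B\ne0$. Along any subsequence on which $m_n$ converges in $[0,\infty]$, equation (2) gives the stated rejection probability. It therefore holds along the whole sequence. ∎
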